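# A SHORT PROOF THAT INTEGER PROGRAMS WITH 2-VARIABLE EQUATIONS AND 1-VARIABLE INEQUALITIES ARE SOLVABLE IN QUADRATIC TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodirsky, Nordh, and von Oertzen showed that a linear function can be maximized over the integer solutions of 2-variable equations and 1-variable inequalities in $O(N^2)$ time, for inputs of $N$ bits. We give a simpler proof. It consists of one walk around a spanning tree, during which five numbers are updated.

## 1. Introduction

We give a short proof of a theorem of Bodirsky, Nordh, and von Oertzen [3] on the following problem. An instance has finitely many variables, together with

- equations $ay+bz=c$ in variables $y,z$, with $a,b,c\in\mathbb Q$,
- inequalities $z\ge l$ or $z\le u$ in one variable $z$, with $l,u\in\mathbb Q$, and
- a weight $w_z\in\mathbb Q$ for each variable $z$.

We must find an integer solution that maximizes the objective $\sum_z w_z z$, or report that the instance is infeasible or unbounded. The theorem says that $O(N^2)$ bit operations suffice for inputs of $N$ bits.

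The proof in [3] builds on an idea of Aspvall and Shiloach [1]: in a connected system, one variable determines all others. It first expresses every variable over $\mathbb Q$ in terms of a root variable, and uses these expressions to remove cycles and to translate the inequalities. It then passes congruences up a tree, merging them wherever branches meet. Both congruences in a merge can be long, and the cost is bounded by an inductive lemma on the evaluation of arithmetic expressions.

Our observation is that *nothing has to be merged*. An equation can be crossed in either direction without losing information. So we can carry a single congruence into a branch, back out, and on into the next branch. The inequalities and the objective travel with it, as an interval and a slope. Each update combines the stored numbers with one item of the input, and costs $O(NK)$ if that item has $K$ bits. No item is used more than twice, which gives the quadratic bound. This removes the merging step, the lemma on expressions, and the rational expressions for the variables. Cycles need no preprocessing either, since the remaining equations are settled at the end by substituting two integer points.

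Several ingredients are taken from earlier work. The description of the solutions by a residue class and an interval, the passage of a congruence across an equation (Lemma 1 below), and the final rounding are all in [3]. Propagation of congruences is also known from program analysis [4], and Leconte and Berstel [5] use it together with intervals in a constraint solver. The walk is the usual Euler tour of a tree; see [6]. Our contribution is to organize the computation along this tour. The proof is self-contained apart from the costs of school arithmetic and of Euclid's algorithm. As in [3], fast multiplication is not needed.

## 2. Preliminaries

The *size* of an integer is its number of binary digits, which is at least 1. An *item* of the input is an equation, an inequality, or a weight, and its size is the total size of its numerators and denominators. Let $N$ be the total size of all items. (Counting the names of the variables as well would only increase $N$.) There are at most $N$ variables and $N$ constraints, so the cost of graph searches is negligible.

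We use two standard facts [2, Chapters 3 and 4]. Integers of sizes $A$ and $K$ can be compared, added, subtracted, multiplied, and divided with remainder in $O(AK)$ time. The extended Euclidean algorithm takes $O(K^2)$ time on integers of size at most $K$.

We store a fraction as a pair of integers and *never reduce it*. Its size is the larger of the two sizes. Thus comparing fractions of sizes $A$ and $K$, or applying one of $+,-,\times,/$ to them, takes $O(AK)$ time, and the result has size at most $A+K+1$.

Clearing the denominators of an equation of size $K$ takes $O(K^2)$ time and leaves an equation of size $O(K)$. We may therefore assume that all equations have integer coefficients. We delete terms with coefficient zero, and we check and discard any equation left without a variable.

The following lemma contains all the number theory that we need.

**Lemma 1.** *Let $s,t$ be integers of size at most $A$ with $t>0$, and let $a,b,c$ be integers of size at most $K$ with $ab\neq0$. In $O((A+K)K)$ time we can either find that the set*
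$$\{z\in\mathbb Z : ay+bz=c\text{ for some }y\in s+t\mathbb Z\}$$
*is empty, or write it as $s'+t'\mathbb Z$ with integers $s'$ and $t'>0$ of size at most $A+K+2$.*

*Proof.* For $k\in\mathbb Z$, the value $y=s+tk$ gives an integer $z=(c-ay)/b$ exactly when
$$atk\equiv c-as \pmod{b}.$$
Reduce $at$ and $c-as$ modulo $|b|$. One run of the extended Euclidean algorithm, on integers of size at most $K$, now either shows that there is no solution or gives the solutions as $k\in k_0+d\mathbb Z$, where $0\le k_0<d=|b|/\gcd(at,b)$. In the latter case take
$$s'=(c-as-atk_0)/b,\qquad t'=|atd/b|.$$
Since $k_0<d\le|b|$, both have absolute value at most $|c|+|as|+|at|<2^{A+K+2}$. Besides Euclid's algorithm we have used a constant number of operations, each taking $O((A+K)K)$ time. □

## 3. Reduction to one variable

Form a graph on the variables by taking each equation in two distinct variables as an edge. In this section the graph is assumed to be connected. Fix a spanning tree $T$ and a root variable $x$, and let $L$ be the set of real assignments that satisfy the equations of $T$. Each edge of $T$ defines an affine bijection between the values of its two ends. Hence every real value of $x$ extends to exactly one point of $L$, and this point is an affine function of $x$.

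**Proposition 2.** *For a connected instance, in $O(N^2)$ time we can either find that $L$ has no integer point, or compute integers $s$ and $t>0$ and fractions $l,u,\sigma$, all of size $O(N)$, such that on $L$*

(a) *all variables are integers if and only if $x\in s+t\mathbb Z$,*

(b) *all inequalities hold if and only if $l\le x\le u$, and*

(c) *the objective equals $\sigma x$ plus a constant.*

*Here $l=-\infty$, $u=+\infty$, and $l>u$ are allowed.*

*Proof.* Walk around $T$ in depth-first order, starting and ending at $x$ and crossing each edge twice. We maintain the following invariant, where $y$ is the current variable. On $L$,

(a′) all visited variables are integers if and only if $y\in s+t\mathbb Z$,

(b′) all inequalities on visited variables hold if and only if $l\le y\le u$, and

(c′) the sum of $w_v v$ over the visited variables $v$ equals $\sigma y$ plus a constant.

At the end of the walk these are statements (a)–(c).

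Start with $s=0$, $t=1$, $\sigma=w_x$, and the interval $[l,u]$ given by the inequalities on $x$. To move from $y$ to $z$ along $ay+bz=c$, put $f(y)=(c-ay)/b$ and do the following.

1. Replace $s,t$ by the numbers $s',t'$ of Lemma 1. If the set in the lemma is empty, stop.
2. Replace $l,u$ by $f(l),f(u)$, swapped if $f$ is decreasing. Replace $\sigma$ by $-\sigma b/a$.
3. If this is the first visit to $z$, intersect $[l,u]$ with each inequality on $z$, and add $w_z$ to $\sigma$.

On $L$ we have $z=f(y)$, and $f$ is a bijection. So $z$ lies in the set of Lemma 1 exactly when $y\in s+t\mathbb Z$ and $z\in\mathbb Z$. Thus step 1 preserves (a′), whether or not $z$ was visited before, and it stops only if $L$ has no integer point. Step 2 rewrites (b′) and (c′) by the substitution $y=(c-bz)/a$, and step 3 adds the contribution of a new variable. This proves the invariant.

Every update, including those at the start, uses one item of the input. If the item has size $K$, then the largest size among the finite numbers $s,t,l,u,\sigma$ grows by $O(K)$, by Lemma 1 and the bound for fractions in Section 2. Each item is used at most twice, so the sum of $K$ over all updates is at most $2N$. Hence the stored numbers always have size $O(N)$. An update therefore takes $O(NK)$ time, and the whole walk takes $O(N^2)$ time. □

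## 4. Choosing an optimal solution

It remains to impose the equations outside $T$ and to choose the best point.

**Theorem 3** (Bodirsky, Nordh, and von Oertzen [3]). *Given an $N$-bit integer program with 2-variable equations, 1-variable inequalities, and a linear objective, we can in $O(N^2)$ time compute an optimal solution or determine that the program is infeasible or unbounded.*

*Proof.* The components of the graph give independent programs, whose sizes $N_i$ satisfy $\sum_i N_i^2\le N^2$. The whole program is infeasible if some component is. Otherwise it is unbounded if some component is, and in the remaining case we combine the optimal solutions of the components. So assume that the graph is connected, and apply Proposition 2. If $L$ has no integer point, the program is infeasible.

Otherwise let $P(k)$ be the point of $L$ with $x=s+tk$. By (a), the integer points of $L$ are the $P(k)$ with $k\in\mathbb Z$. For an integer $k$ of size $O(N)$, we compute $P(k)$ by applying $z=(c-ay)/b$ down the tree. The divisions are exact, and an equation of size $K$ adds $O(K)$ bits, so all coordinates are integers of size $O(N)$. Computing $P(k)$ and substituting it into all constraints thus takes $O(NK)$ time per constraint of size $K$, and $O(N^2)$ time in all.

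Since $P$ is affine, each equation $e$ of the instance, evaluated at $P(k)$, reads
$$\alpha_e k+\beta_e=0.$$
We obtain all the integers $\alpha_e,\beta_e$, which have size $O(N)$, by substituting $P(0)$ and $P(1)$.

If some $\alpha_e$ is nonzero, pick one such $e$. The only candidate is $k=-\beta_e/\alpha_e$. We return $P(k)$ if $k$ is an integer and $P(k)$ satisfies all constraints, and report infeasibility otherwise.

If all $\alpha_e$ are zero, compute the possibly infinite values
$$k_-=\lceil (l-s)/t\rceil,\qquad k_+=\lfloor (u-s)/t\rfloor.$$
By (b), the point $P(k)$ with $k\in\mathbb Z$ satisfies the inequalities exactly when $k_-\le k\le k_+$. So the program is infeasible if $k_->k_+$ or some $\beta_e$ is nonzero. Otherwise every integer $k$ in this range gives a solution, whose value is $\sigma tk$ plus a constant by (c). Choose $k=k_+$ if $\sigma>0$, choose $k=k_-$ if $\sigma<0$, and choose the integer in the range closest to $0$ if $\sigma=0$. If the chosen value is infinite, the program is unbounded. If it is finite, $P(k)$ is optimal.

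After Proposition 2 we have computed and substituted at most three points $P(k)$. Choosing $k$ took a constant number of further operations on numbers of size $O(N)$. The total time is $O(N^2)$. □
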